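# False discovery rate control with a Gaussian mixture null: how much correlation can the empirical null absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factors turn the null distribution of z-scores into a Gaussian location-scale mixture with an unknown mixing law. We determine when the Benjamini–Hochberg (BH) oracle that knows this mixture can be mimicked from one vector of $n$ statistics, up to $n^\beta$ of which are arbitrary. The component variances lie in a known interval $[\lambda,1]$, and the component means obey a known bound that is $o(\sqrt{\log n})$.

We compute a critical value $\lambda^*(\beta)$. For $\lambda>\lambda^*$, a plug-in BH procedure with a slightly randomized level asymptotically controls the false discovery rate and, with probability tending to one, makes every rejection of the oracle. For $\lambda<\lambda^*$, no procedure mimics the oracle. When $\beta\ge1/2$ the boundary is $\beta=E(\lambda)-(1-\lambda^2)K(\lambda)$, where $K$ and $E$ are the complete elliptic integrals. As $\beta\to0$, $\lambda^*$ tends to $1/2$.

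The same boundary holds in Gaussian factor models with unknown loadings, independent residuals and $o(\log n)$ factors, where $1-\lambda$ bounds the share of variance due to the factors. For location mixtures with known variance and bounded means, we find the boundary on a finer scale, with its constant.

## 1. Introduction

### 1.1. Background

Efron (2004, 2007) observed that null z-scores often fail to look standard normal, identified correlation as a main cause, and proposed to learn the null from the data. The usual description of this effect is the factor model

$$Y_i=\langle \ell_i,U\rangle+\sqrt{1-\|\ell_i\|^2}\,\xi_i ,\tag{1}$$

where $U\sim\mathcal N(0,I_d)$ and the $\xi_i\sim \mathcal N(0,1)$ are independent. Each $Y_i$ is standard normal. In a given experiment, however, the histogram follows the average of the laws $\mathcal N(\langle\ell_i,U\rangle,1-\|\ell_i\|^2)$. Under equicorrelation this average is Gaussian. In general it is a mixture whose number of unknown parameters grows with $n$.

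Roquain and Verzelen (2022) developed a minimax theory for the Gaussian case. They call a procedure AMO (asymptotically mimicking the oracle) if it controls the false discovery rate (FDR) and is as powerful as the procedure of Benjamini and Hochberg (1995) run with the true null. With $k$ arbitrary alternatives, they locate the AMO boundary at $k\asymp n/\log n$. They leave open both nonparametric null classes and dependence.

### 1.2. Aim

In model (1), these two open problems become one question:

*Without knowing the loadings, can we mimic the oracle that knows the null distribution realized in the experiment?*

The difficulty is that BH uses null tail probabilities down to order $1/n$, while the alternatives can overwrite everything beyond the $k/n$ quantile. The tail must therefore be extrapolated, with vanishing relative error and without a parametric form.

### 1.3. Contribution

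We show that this extrapolation is possible in a large regime, and we find the exact exponent at which it fails. Suppose that $\|\ell_i\|^2\le1-\lambda$, that $d=o(\log n)$, and that at most $n^\beta$ statistics are arbitrary. The oracle can be mimicked when $\beta$ is below the following value, and it cannot when $\beta$ is above it.

| Share of variance $1-\lambda$ | 0.01 | 0.05 | 0.1 | 0.2 | $\ge 0.5$ |
|---|---|---|---|---|---|
| Critical $\beta$ (rounded) | 0.96 | 0.85 | 0.74 | 0.56 | 0 |

Thus a nonparametric empirical null tolerates polynomially many arbitrary signals exactly when the bound $1-\lambda$ is below one half. Unequal residual variances cost a power of $n$, whereas the unknown parameters of a single Gaussian cost a logarithm.

We also find the boundary when the oracle has to be matched only if it makes at least $n^\gamma$ discoveries. For every $\lambda>0$ and $\beta\in(0,1)$, this weaker goal is achievable for some $\gamma<\beta$.

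Both directions rest on one explicit harmonic function. It bounds the extrapolation error through the maximum principle, and its complex tangent lines generate the least favorable mixtures.

### 1.4. Related work

For a single Gaussian null, Jin and Cai (2007) and Kotekal and Gao (2024) study estimation under structured alternatives. Wang, Chai and Gao (2026) study confidence intervals, and Carpentier et al. (2021) treat plug-in BH under one-sided contamination.

Non-Gaussian nulls produced by correlation are described by Schwartzman (2010) and Azriel and Schwartzman (2015), and fitted by Sun and Stephens (2018). Fan, Han and Gu (2012) adjust for the factors when the covariance is known.

The closest work is that of Kim, Kim and Park (2026), who target the same pooled conditional null, for right-sided tests. They recover the oracle's limiting FDR and power under sufficient conditions, including an asymptotically uncontaminated center and conditions on the signals. To our knowledge, no sparsity boundary was known for this class of nulls.

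Several of our tools are borrowed:

- The reduction that fills in the pointwise maximum of two null densities comes from Roquain and Verzelen (2022).
- Minimum distance estimation is a classical route to robustness (Donoho and Liu, 1988).
- Polyanskiy, Suresh and Wu (2017) use complex analysis to compute statistical moduli of continuity, and Batenkov, Demanet and Mhaskar (2019) use potential theory to extrapolate entire functions.
- Moment matching for location mixtures is standard (Wu and Yang, 2020).

### 1.5. Notation and organization

We write $\phi$, $\Phi$ and $\overline\Phi$ for the standard normal density, distribution function and tail function. A distribution $Q$ has density $q$ and distribution function $F_Q$. Constants $C$ may depend on the fixed parameters but not on $n$.

Section 2 gives the setting and the main result, and Section 3 the two bounds behind it. Section 4 treats known variance and Section 5 factor models. Section 6 is a discussion. The proofs are in the appendices.

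## 2. Setting and presentation of the main result

### 2.1. Framework

For $\lambda\in(0,1]$ and $a\ge0$, let

$$\mathcal Q(\lambda,a)=\Big\{\int\mathcal N(m,\sigma^2)\,dG(m,\sigma):\ G\text{ a probability measure on }[-a,a]\times[\sqrt\lambda,1]\Big\}.$$

Throughout, $\lambda$ is fixed and $a=a_n=o(\sqrt{\log n})$. Both are known.

We observe independent variables $Y_1,\dots,Y_n$. For $i$ in an unknown set $\mathcal H_0$ of size $n_0\ge n-k$, $Y_i$ has an unknown law $Q_i\in\mathcal Q(\lambda,a)$. The other laws are arbitrary. The *pooled null* and its $p$-value function are

$$Q=\frac1{n_0}\sum_{i\in\mathcal H_0}Q_i\in\mathcal Q(\lambda,a),\qquad p_Q(y)=2\min\{F_Q(y),1-F_Q(y)\}.$$

When the $Q_i$ coincide, this is the model of Roquain and Verzelen with the Gaussian family replaced by $\mathcal Q(\lambda,a)$.

### 2.2. Criteria and AMO procedures

A procedure $R\subset\{1,\dots,n\}$ may be randomized. Its false and true discovery proportions are

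$$\mathrm{FDP}(R)=\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{TDP}(R)=\frac{|R\setminus\mathcal H_0|}{(n-n_0)\vee1}.$$

For a vector $p$, let $\mathrm{BH}_\alpha(p)$ be the largest set $R$ such that $p_i\le\alpha|R|/n$ for all $i\in R$. The oracle $\mathrm{BH}^*_\alpha$ uses $p_i=p_Q(Y_i)$. Taking suprema over the model, set

$$\mathbf I(R,k)=\sup\mathbb E\,\mathrm{FDP}(R),\qquad \mathbf{II}(R,k,r,\alpha)=\sup\mathbb P\big(|\mathrm{BH}^*_\alpha|\ge r,\ \mathrm{TDP}(R)<\mathrm{TDP}(\mathrm{BH}^*_\alpha)\big).$$

**Definition 2.1.** A sequence of procedures $(R_\alpha)$ is *AMO at $(k,r)$* if, for some $\eta_n\downarrow0$,

$$\limsup_n\sup_{\alpha\in(1/n,1/2)}\{\mathbf I(R_\alpha,k)-\alpha\}\le0,\qquad \lim_n\sup_{\alpha\in(1/n,1/2)}\mathbf{II}\big(R_\alpha,k,r,\alpha(1-\eta_n)\big)=0 .$$

The case $r=1$ is the original criterion.

### 2.3. The plug-in procedure

Let $\widehat F$ be the empirical distribution function and $\tilde p=2\min(\widehat F,1-\widehat F)$. Let $\widehat Q\in\mathcal Q(\lambda,a)$ minimize, up to $1/n$, the convex criterion

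$$\Delta(Q')=\sup_y\Big\{|\widehat F(y)-F_{Q'}(y)|-(\log n)\sqrt{\tilde p(y)/n}\Big\}.$$

Write $\mathrm{BH}^{(r)}_\alpha(p)$ for $\mathrm{BH}_\alpha(p)$ if this set has at least $r$ elements, and for $\emptyset$ otherwise. Put $\omega=(\log n)^{-4}$ and $J=\lceil\log^2n\rceil$. Draw $j$ uniformly from $\{1,\dots,J\}$ and return

$$\widehat R_\alpha=\mathrm{BH}^{(r)}_{\alpha+(2j-1)\omega}\big(p_{\widehat Q}(Y_1),\dots,p_{\widehat Q}(Y_n)\big).\tag2$$

The procedure does not use $k$. The randomization moves the level by $O(\log^{-2}n)$.

### 2.4. The critical value

For $0\le\gamma<\beta<1$, put

$$B=\frac{\beta-\gamma}{1-\gamma},\qquad c=\frac{2\beta-\gamma}{1-\gamma}.$$

For $0<x<c\wedge1$, let $b=\sqrt{(c^2-x^2)/(1-c^2)}$ if $c<1$, and $b=\infty$ otherwise. Define

$$w(z)=\sqrt{\frac{x^2-z^2}{1-z^2}},\qquad S_x(z)=w(z)+\frac1\pi\Big\{\arctan\frac{w(z)}b-w(z)\arctan\frac1b\Big\}.$$

The critical value is

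$$\lambda^*(\beta,\gamma)=S_x(0),\quad\text{where $x$ solves }\int_0^xS_x(z)\,dz=B.\tag3$$

The value $\lambda^*(\beta)$ of the abstract is $\lambda^*(\beta,0)$.

**Lemma 2.2.** The equation in (3) has a unique solution, and $0<\lambda^*<1$. Moreover:

(a) if $\beta\ge1/2$, then $\lambda^*$ solves $E(\lambda)-(1-\lambda^2)K(\lambda)=B$, where $K$ and $E$ are the complete elliptic integrals of modulus $\lambda$;

(b) $1/2<\lambda^*(\beta,0)<1/2+2\beta$;

(c) $\lambda^*(\beta,\gamma)\to0$ as $\gamma\uparrow\beta$.

### 2.5. Main result

**Theorem 2.3.** Fix $0\le\gamma<\beta<1$ and $\lambda\in(0,1]$. Let $k=\lfloor n^\beta\rfloor$, $r=\lceil n^\gamma\rceil$ and $a=o(\sqrt{\log n})$.

(i) If $\lambda<\lambda^*(\beta,\gamma)$, no procedure is AMO at $(k,r)$. More precisely, for every fixed $\alpha_0\in(0,1)$ and every procedure $R$,

$$\mathbf{II}(R,k,r,\alpha_0)\ge1-2\,\mathbf I(R,k)-o(1).\tag4$$

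This holds even when $a=0$ and the nulls are identically distributed.

(ii) If $\lambda>\lambda^*(\beta,\gamma)$, the procedure (2) is AMO at $(k,r)$. With probability tending to one uniformly over the model, $\widehat R_\alpha\supset\mathrm{BH}^*_\alpha$ for all $\alpha<1/2$ such that $|\mathrm{BH}^*_\alpha|\ge r$.

Inequality (4) excludes AMO procedures on taking $\alpha=1/4$ and $\alpha_0=1/8$. The table of Section 1.3 follows from Lemma 2.2 with $\gamma=0$.

## 3. Lower and upper bounds

### 3.1. Lower bound

Two nulls can be confused if sampling noise hides their difference on one region and the alternatives can fill it in elsewhere.

**Proposition 3.1.** Let $k\to\infty$ with $k=o(n)$, and let $Q,Q'\in\mathcal Q(\lambda,a)$. Suppose that there are a Borel set $\mathcal C$ and a set $A$ disjoint from it, of the form $\{y\ge t\}$ or $\{|y|\ge t\}$, such that

$$n\int_{\mathcal C}(\sqrt q-\sqrt{q'})^2\to0,\qquad \frac nk\int_{\mathcal C^c}|q-q'|\to0,\qquad\frac{nQ'(A)}{nQ(A)\vee r}\to\infty.\tag5$$

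Then (4) holds, already for identically distributed nulls.

The obvious choice adds a small $\mathcal N(0,1)$ component to $\mathcal N(0,\lambda)$. For $\gamma=0$ and $\beta\ge1/2$, this works only when $\lambda<\beta$. To reach $\lambda^*$, we cancel the added component in the bulk with an oscillating mixture of narrower ones.

With Section 5 in mind, we do so for all typical values $u$ of a factor at once. Let $q_{\sigma,u}$ be the density of $\frac12\mathcal N(\ell u,\sigma^2)+\frac12\mathcal N(-\ell u,\sigma^2)$, where $\ell=\sqrt{1-\sigma^2}$.

**Theorem 3.2.** Let $k,r$ be as in Theorem 2.3 and let $\lambda<\lambda^*(\beta,\gamma)$. There are probability measures $G,G'$ on $[\sqrt\lambda,1]$ and a number $t$, depending on $n$ but not on $u$, with the following property. The densities $q=\int q_{\sigma,u}\,dG$ and $q'=\int q_{\sigma,u}\,dG'$ satisfy (5) with $A=\{|y|\ge t\}$ and some $\mathcal C=\mathcal C_u$, uniformly in $|u|\le(\log n)^{1/4}$.

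The case $u=0$ proves Theorem 2.3(i).

### 3.2. Upper bound

The data directly give the following accuracy.

**Lemma 3.3.** For $1\le k\le n/2$ and $n$ large, with probability at least $1-1/n$,

$$|F_{\widehat Q}(y)-F_Q(y)|\le C(\log n)^2\Big(\frac kn+\sqrt{\frac{p_Q(y)}n}\Big)\quad\text{for all }y.$$

This gives no relative accuracy where $p_Q(y)\le k/n$. The next, deterministic, theorem shows that within the mixture class the bound improves itself.

**Theorem 3.4.** Let $\lambda>\lambda^*(\beta,\gamma)$. There is $\delta>0$ such that the following holds for $n$ large and all $Q,Q'\in\mathcal Q(\lambda,a)$. If $h=F_Q-F_{Q'}$ satisfies

$$|h(y)|\le n^\delta\big(n^{\beta-1}+\sqrt{p_Q(y)/n}\big)\quad\text{for all }y,\tag6$$

then $|h(y)|\le n^{-\delta}\big(p_Q(y)\vee n^{\gamma-1}\big)$ for all $y$.

It remains to pass from $p$-values to the FDR. There are two obstacles: $\widehat Q$ depends on the data, and the pooled $p$-values are uniform only on average. For such $p$-values, BH can in general exceed its level (Barber and Samworth, 2025). The random level, combined with a coupling, handles both.

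**Proposition 3.5.** Let $k\le n/2$. Suppose that, with probability tending to one uniformly over the model,

$$|p_{\widehat Q}(y)-p_Q(y)|\le\tfrac\omega4\big(p_Q(y)\vee r/n\big)\quad\text{for all }y.\tag7$$

Then the conclusions of Theorem 2.3(ii) hold.

Lemma 3.3 and Theorem 3.4 give (7), which proves Theorem 2.3(ii).

## 4. Known variance

For $\lambda=1$, Theorem 2.3 allows every $\beta<1$. The boundary then appears on a finer scale. Put $\Lambda_n=\sqrt{\log n}\,\log\log n$.

**Theorem 4.1.** Fix $a>0$ and $\theta>0$. Consider the class $\mathcal Q(1,a)$ and the sparsity $k=\lfloor ne^{-\theta\Lambda_n}\rfloor$.

(i) If $\theta<a/\sqrt8$, then (4) holds with $r=1$, and no procedure is AMO at $(k,1)$.

(ii) If $\theta>a/\sqrt8$, the procedure (2) is AMO at $(k,1)$.

For comparison, the boundary for a single unknown mean is $n/\sqrt{\log n}$ (Roquain and Verzelen, 2022).

## 5. Extension to factor models

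Now let the null statistics follow (1), with unknown deterministic loadings satisfying $\|\ell_i\|^2\le1-\lambda$. The other statistics, at most $k$ in number, may depend on $U$ and on each other. We require only that they and $U$ be jointly independent of $(\xi_i)_{i\in\mathcal H_0}$.

The oracle uses the realized pooled null

$$n_0^{-1}\sum_{i\in\mathcal H_0}\mathcal N\big(\langle\ell_i,U\rangle,1-\|\ell_i\|^2\big).$$

The criteria $\mathbf I$ and $\mathbf{II}$ now average over $U$, and their suprema also range over the loadings.

**Theorem 5.1.** Let $k,r$ be as in Theorem 2.3 and let $1\le d=o(\log n)$.

(i) If $\lambda<\lambda^*(\beta,\gamma)$, then (4) holds and no procedure is AMO at $(k,r)$. This is so even if $d=1$ and $U$ is observed.

(ii) If $\lambda>\lambda^*(\beta,\gamma)$, the procedure (2) with $a=(d\log n)^{1/4}$ is AMO at $(k,r)$. In addition, for $\alpha<1/2$, $\mathbb E[\mathrm{FDP}(\widehat R_\alpha)\mid U]\le\alpha+o(1)$ uniformly on the event $\{\|U\|\le a\}$, whose probability tends to one.

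Mimicking this oracle can also bring a gain over the theoretical null. If all $\|\ell_i\|^2$ equal $1-\lambda$, the threshold for an isolated discovery at a fixed level is $(1+o(1))\sqrt{2\lambda\log n}$ instead of $(1+o(1))\sqrt{2\log n}$.

## 6. Discussion

An empirical null does not need a parametric form in order to match its oracle. On the polynomial scale, what limits it is the spread of the residual variances.

Several questions remain open. We do not treat the critical cases $\lambda=\lambda^*$ and $\theta=a/\sqrt8$, adaptation to $\lambda$, or dependent residuals. The lower bounds use arbitrary alternatives, which in Theorem 5.1 depend on the factor, so structured alternatives may allow more. Finally, the results are asymptotic, and the logarithmic factors in (2) were chosen for the proofs and not for practice.

## Appendix A. The extremal function

Write $S_x=A_bw+\pi^{-1}\arctan(w/b)$, where $A_b=1-\pi^{-1}\arctan(1/b)\in(1/2,1]$. As a function of $w\in[0,1]$, this increases from $0$ to $1$.

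### A.1. Proof of Lemma 2.2

For $w\in[0,1]$, the derivative of $\arctan(w/b)-w\arctan(1/b)$ in $b$ is $w/(b^2+1)-w/(b^2+w^2)\le0$. As $x$ grows, $w(z)$ increases and $b$ does not increase. So the integral in (3) is continuous and strictly increasing in $x$.

It tends to $0$ as $x\to0$. If $c\ge1$, it tends to $1>B$ as $x\to1$. If $c<1$ and $x\to c$, then $b\to0$ and $S_x\to(1+w)/2$, so its limit exceeds $c/2\ge B$. This gives existence and uniqueness. Since $w(0)=x$, we have $0<\lambda^*<1$.

(a) Here $c\ge1$, so $S_x=w$ and $\lambda^*=x$. Substituting $z=x\sin\vartheta$ turns the integral into $E(x)-(1-x^2)K(x)$.

(b) The function $S_x$ decreases on $[0,x]$, so $B<x\lambda^*<c\lambda^*$. Also $\lambda^*\le x+1/2<c+1/2$. For $\gamma=0$ we have $B=\beta$ and $c=2\beta$.

(c) We have $B\ge\frac12\int_0^x\sqrt{x^2-z^2}\,dz=\pi x^2/8$, so $x\to0$. As $c\ge\beta$, the number $b$ stays away from zero. Hence $\lambda^*\le x+x/(\pi b)\to0$. ∎

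### A.2. Analytic properties

From now on $x$ solves (3). Let $\Omega=\{\operatorname{Re}z>0\}\setminus[x,1]$. Extend $S=S_x$ to $\Omega\cup i\mathbb R$ using principal branches, and define the convex function

$$\psi(z)=B+\frac{(z-c)_+}2=\max\Big\{\frac{\beta-\gamma}{1-\gamma},\ \frac z2-\frac\gamma{2(1-\gamma)}\Big\},\qquad z\le1 .$$

The two pieces of $\psi$ correspond to contamination and to sampling noise.

**Lemma A.1.**

1. $S$ is analytic with $\operatorname{Re}S>0$. It equals $\lambda^*+O(|z|^2)$ at $0$ and $1+O(|z|^{-2})$ at infinity. It maps $i\mathbb R$ into $[\lambda^*,1)$ and decreases strictly from $\lambda^*$ to $0$ on $[0,x]$.
2. $V(z)=\operatorname{Re}\int_0^zS$ is single-valued and harmonic on $\Omega$, and continuous on $\overline\Omega$. It equals $0$ on $i\mathbb R$ and $\psi$ on $[x,1]$. The difference $V(z)-\operatorname{Re}z$ is bounded.
3. For real $z\le1$ and $\zeta_*\in[x,1]$,
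$$\limsup_{\Omega\ni\zeta\to\zeta_*}\big\{V(\zeta)+\operatorname{Re}[(z-\zeta)S(\zeta)]\big\}\le\psi(z).$$

*Proof.* The ratio $(x^2-z^2)/(1-z^2)$ lies in $(-\infty,0]\cup\{\infty\}$ only if $z^2\in[x^2,1]$. So $w$ is analytic with $\operatorname{Re}w>0$. On the right half-plane, $\arctan$ is analytic with real part in $(0,\pi/2)$. Part 1 follows, since $w$ is even, $w(\infty)=1$ and $w(i\mathbb R)=[x,1)$.

On either side of the slit, $w(\zeta)$ is purely imaginary, and $|w(\zeta)|<b$ exactly when $\zeta<c$. The boundary value of $\operatorname{Re}\arctan$ at $iv$ is $0$ for $|v|<1$ and $\pi/2$ for $|v|>1$. Thus $\operatorname{Re}S=\psi'$ on both sides of $(x,1)\setminus\{c\}$.

The only unbounded singularities of $S$ are a logarithmic one at $c$, when $c<1$, and an inverse square root at $1$. So the primitive of $S$ extends continuously to each closed quarter-plane. By (3), $V(x)=B=\psi(x)$, and hence $V=\psi$ on both sides of the slit. The two determinations of $V$ then agree on $[1,\infty)$. This proves part 2, the boundedness coming from $S=1+O(|z|^{-2})$.

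For part 3, note that $(\zeta-\zeta_*)S(\zeta)\to0$. The expression therefore equals $\psi(\zeta_*)+(z-\zeta_*)\operatorname{Re}S(\zeta)+o(1)$.

- If $\zeta_*<1$, every limit point of $\operatorname{Re}S(\zeta)$ is a subgradient of $\psi$ at $\zeta_*$.
- If $\zeta_*=1$, then $w\to\infty$, so $\liminf\operatorname{Re}S\ge\psi'(1^-)$, while $z-1\le0$.

In both cases the convexity of $\psi$ gives the claim. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Proposition 3.1

Set $f=q$ and $f'=q'$ on $\mathcal C$, and $f=f'=q\vee q'$ elsewhere. Their integrals $Z,Z'$ are at least $1$ and equal $1+o(k/n)$. Let $P,P'$ have densities $f/Z$ and $f'/Z'$. By (5), the squared Hellinger distance between them is $o(1/n)$. So the total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ tends to $0$.

Let $\varepsilon=k/(2n)$. For $n$ large we can write $P=(1-\varepsilon)Q+\varepsilon H$ and $P'=(1-\varepsilon)Q'+\varepsilon H'$ with probability measures $H,H'$. Declare each index non-null independently with probability $\varepsilon$. There are then at most $k$ non-nulls with probability $1-o(1)$.

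Given the data, index $i$ is null with probability at least $(1-\varepsilon)(q/f)(Y_i)$ in the first model, and at least $(1-\varepsilon)(q'/f')(Y_i)$ in the second. Since $q/f+q'/f'\ge1$ everywhere,

$$2\,\mathbf I(R,k)+o(1)\ \ge\ \mathbb E_{P^{\otimes n}}\frac{\sum_{i\in R}(q/f+q'/f')(Y_i)}{|R|\vee1}\ \ge\ P^{\otimes n}(R\ne\emptyset).$$

In the first model, the number of non-nulls in $A$ is binomial with mean at least $n(Q'(A)/Z-Q(A))$. By (5), it exceeds $nQ'(A)/2\ge r$ with probability $1-o(1)$. The oracle $p$-values of these points are at most $2Q(A)=o(Q'(A))$, so $\mathrm{BH}^*_{\alpha_0}$ rejects all of them.

The event in $\mathbf{II}$ thus has probability at least $1-2\,\mathbf I(R,k)-o(1)$. By averaging, the same holds for some fixed set of at most $k$ non-nulls. ∎

### B.2. Proof of Theorem 3.2

**Step 1: the mixing measures.** Let $\zeta_0\in(0,x)$ satisfy $S(\zeta_0)=\lambda$, and put

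$$D=V(\zeta_0)-\lambda\zeta_0=\int_0^{\zeta_0}(S-\lambda)\in(0,1-\lambda).$$

By Lemma A.1, the period of $\int S$ around the slit is purely imaginary. Choose $L=(1-\gamma)\log n+O(1)$ such that $L$ times this period lies in $2\pi i\mathbb Z$. Then

$$\Xi(\zeta)=\exp\Big\{L\Big[\int_0^\zeta S+(1-\zeta)S(\zeta)-1\Big]\Big\}$$

is single-valued and analytic on $\Omega\cup i\mathbb R$, and bounded at infinity. Moreover,

$$\Xi(\zeta_0)=e^{L(D+\lambda-1)}\le1,\qquad|\Xi(\zeta)|=e^{-L(1-S(\zeta))}\le1\quad(\zeta\in i\mathbb R).\tag8$$

Let $W$ be a Cauchy variable with scale $\zeta_0$, and let $\sigma_W^2=\lambda/S(iW)\in(\lambda,1)$. Define the signed measure

$$\mu=e^{-LD/2}\Big\{\Xi(\zeta_0)\,\delta_1-\mathbb E\big[\sigma_W\operatorname{Re}\Xi(iW)\,\delta_{\sigma_W}\big]\Big\}.$$

Its total variation is at most $2e^{-LD/2}$. With $\mu=\mu_+-\mu_-$ its Jordan decomposition, set

$$G=\mu_-+(1-\|\mu_-\|)\delta_{\sqrt\lambda},\qquad G'=\mu_++(1-\|\mu_+\|)\delta_{\sqrt\lambda},\qquad t^2=2\lambda L.$$

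Put $\delta=(1-\gamma)D/4$, so that $e^{-LD/2}\asymp n^{-2\delta}$. All the estimates below are uniform in $|u|\le(\log n)^{1/4}$.

**Step 2: the tails differ.** The mass that $q_{\sigma,u}$ gives to $A$, and its supremum on $A$, both equal $n^{o(1)}e^{-L\lambda/\sigma^2}$. By (8),

$$Q(A)\vee\sup_Aq\le n^{\gamma-1+o(1)},\qquad Q'(A)\ge n^{\gamma-1+2\delta-o(1)}.\tag9$$

The second bound comes from the atom at $\sigma=1$. This gives the third condition in (5).

**Step 3: the densities nearly cancel.** We have $\sqrt{2\pi}\,\sigma q_{\sigma,u}(y)=\kappa(\sigma^{-2})$, where

$$\kappa(\tau)=e^{-\tau y^2/2-(\tau-1)u^2/2}\cosh\big(uy\sqrt{\tau^2-\tau}\big)$$

is entire in $\tau$. As $\tau^2-\tau=(\tau-\frac12)^2-\frac14$, one of its square roots lies within $\frac12$ of $\tau-\frac12$. For $\operatorname{Re}\tau\ge0$ this gives $|\operatorname{Re}\sqrt{\tau^2-\tau}|\le\operatorname{Re}\tau+1$, and so

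$$|\kappa(\tau)|\le e^{|uy|+u^2/2}\,e^{-(|y|-|u|)^2\operatorname{Re}\tau/2}.$$

Let $\Psi(\zeta)=\Xi(\zeta)\kappa(S(\zeta)/\lambda)$ and $z=1-(|y|-|u|)^2/t^2\le1$. Then

$$|\Psi(\zeta)|\le e^{|uy|+u^2/2}\exp\big\{L\big(V(\zeta)+\operatorname{Re}[(z-\zeta)S(\zeta)]-1\big)\big\}.$$

Apply the residue theorem on $\Omega$ to $2\zeta_0\Psi(\zeta)/(\zeta^2-\zeta_0^2)$, which is $O(|\zeta|^{-2})$ at infinity. For a counterclockwise loop $\Gamma$ close to $[x,1]$, we obtain

$$\Psi(\zeta_0)-\mathbb E\Psi(iW)=-\frac1{2\pi i}\oint_\Gamma\frac{2\zeta_0\Psi(\zeta)}{\zeta^2-\zeta_0^2}\,d\zeta .$$

The real part of the left side is $\sqrt{2\pi}\,e^{LD/2}\int q_{\sigma,u}(y)\,d\mu(\sigma)$. Shrinking $\Gamma$ to the slit and using Lemma A.1(3) gives

$$\Big|\int q_{\sigma,u}(y)\,d\mu\Big|\le Cn^{-2\delta}e^{|uy|+u^2/2}e^{L(\psi(z)-1)}.$$

By the definitions of $\psi$ and $L$,

$$e^{L(\psi(z)-1)}\le C\Big(n^{\beta-1}+n^{-1/2}e^{-(|y|-|u|)^2/(4\lambda)}\Big).$$

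Write $q_0=q_{\sqrt\lambda,u}$ and $T=3\sqrt{\log n}$. For $|y|\le T$ we conclude that

$$\Big|\int q_{\sigma,u}(y)\,d\mu\Big|\le n^{-2\delta+o(1)}\big(n^{\beta-1}+\sqrt{q_0(y)/n}\big).\tag{10}$$

**Step 4: conclusion.** Each $q_{\sigma,u}$ has mass at most $n^{-4}$ outside $[-T,T]$. Integrating (10) therefore shows that the total mass $\bar\mu$ of $\mu$ satisfies $|\bar\mu|\le n^{-2\delta+o(1)}(n^{\beta-1}+n^{-1/2})$.

Now $q'-q=\int q_{\sigma,u}\,d\mu-\bar\mu q_0$, where $q_0$ is bounded and $q\ge q_0/2$. Hence, for $n$ large,

$$|q-q'|\le n^{-\delta}\big(n^{\beta-1}+\sqrt{q/n}\big)\quad\text{on }[-T,T].$$

Take $\mathcal C=\{|y|\le T:q(y)>n^{2\beta-1}\}$. It is disjoint from $A$ by (9), and

$$\int_{\mathcal C}\frac{(q-q')^2}q\le8Tn^{-1-2\delta},\qquad\int_{\mathcal C^c}|q-q'|\le4Tn^{\beta-1-\delta}+2n^{-4}.$$

These give the first two conditions in (5). ∎

## Appendix C. Proofs of the upper bounds

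We use two standard facts (Ransford, 1995, Section 3.6).

- *Maximum principle.* Let a subharmonic function be bounded above on a domain contained in a half-plane. If its upper limit is at most $0$ at every finite boundary point, then the function is at most $0$.
- *Removable singularities.* A subharmonic function that is bounded above near an isolated puncture extends subharmonically across it.

### C.1. Proof of Lemma 3.3

Apply Bernstein's inequality to the null observations at the quantiles of $Q$ of orders $l/n$, $0<l<n$, and interpolate by monotonicity. With probability at least $1-1/n$, the error $e=|\widehat F-F_Q|$ satisfies

$$e\le k/n+C\sqrt{p_Q\log n/n}+C\log n/n$$

everywhere. Since $|p_Q-\tilde p|\le2e$, this implies

$$e\le 2k/n+C\sqrt{\tilde p\log n/n}+C\log n/n,\qquad\tilde p\le C\big(p_Q+(k+\log n)/n\big).$$

The first bound shows that $\Delta(Q)$, and hence $\Delta(\widehat Q)$, is at most $C(k+\log n)/n$. Finally,

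$$|F_{\widehat Q}-F_Q|\le\Delta(Q)+\Delta(\widehat Q)+2(\log n)\sqrt{\tilde p/n},$$

and the second bound completes the proof. ∎

### C.2. Proof of Theorem 3.4

**Step 1: a bound in the complex plane.** Let $G,G'$ be the mixing laws, and define

$$M(v)=\frac12\int e^{-v/(2\sigma^2)}\,d(G+G'),\qquad v\in\mathbb R .$$

The slope of $-\log M$ lies in $[\frac12,\frac1{2\lambda}]$. Since $a=o(\sqrt{\log n})$, Gaussian tail bounds give

$$p_Q(y)+p_{Q'}(y)=n^{o(1)}M(y^2)\qquad\text{for }|y|\le3\sqrt{\log n}.\tag{11}$$

The function $h$ is entire. For $\operatorname{Re}s\ge0$, the identity $\overline\Phi(s)=\phi(s)\int_0^\infty e^{-sv-v^2/2}dv$ gives $|\overline\Phi(s)|\le\frac12|e^{-s^2/2}|$. Thus $\Phi((y-m)/\sigma)$ differs from $\mathbf 1\{\operatorname{Re}y>m\}$ by at most $\frac12|e^{-(y-m)^2/(2\sigma^2)}|$.

If $|\operatorname{Re}y|>a$, the indicator integrates to zero against $G-G'$. Otherwise its integral has modulus at most $1\le e^{a^2/(2\lambda)}M(\operatorname{Re}(y^2))$. Therefore

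$$|h(y)|\le2e^{a(a+|y|)/\lambda}M\big(\operatorname{Re}(y^2)\big),\qquad y\in\mathbb C.\tag{12}$$

**Step 2: reduction.** We shall show that, for $\delta$ small enough and $t\ge0$,

$$|h(\pm t)|\le n^{-2\delta}M(t^2)\qquad\text{whenever }M(t^2)\ge n^{\gamma-1-2\delta}.\tag{13}$$

This suffices. Such values of $t$ are at most $3\sqrt{\log n}$, so (11) and $p_{Q'}\le p_Q+2|h|$ turn (13) into $|h|\le n^{-\delta}p_Q$. For the other values of $t$, (12) gives $|h|\le n^{\gamma-1-\delta}$; when $t>3\sqrt{\log n}$ we use $M(t^2)\le e^{-t^2/2}$.

Put $c_0=(1-\beta)/2$. If $M(t^2)\ge n^{-c_0}$, then (6) and (11) give $|h(\pm t)|\le n^{\delta-c_0/2+o(1)}M(t^2)$. This implies (13) for $\delta<c_0/6$.

In the remaining case, write $M(t^2)=e^{-L}=n^{g-1}$, with $\gamma-2\delta\le g\le1-c_0$. Then $L\asymp\log n$ and $2\lambda L\le t^2\le2L$.

**Step 3: comparison with $V$.** We may assume $h\not\equiv0$. Define

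$$v(z)=1+L^{-1}\log\max\{|h(y)|:\ y^2=t^2-2\lambda Lz\}.$$

Away from the branch point, $v$ is locally a maximum of two subharmonic functions, and it is continuous at that point as a map into $[-\infty,\infty)$. So $v$ is subharmonic on $\mathbb C$. By (12) and the slope bounds on $M$,

$$v(z)\le\max(\operatorname{Re}z,\lambda\operatorname{Re}z)+o(1)(1+|z|^{1/2}).\tag{14}$$

For $z\in[0,1]$, both roots $y$ are real, and $p_Q(y)\le n^{o(1)}e^{-L(1-z)}$. Then (6) gives

$$v(z)\le\max\Big\{\frac{\beta-g}{1-g},\ \frac z2-\frac g{2(1-g)}\Big\}+C\delta\ \le\ \psi(z)+C'\delta .$$

For the second inequality, both terms of the maximum decrease in $g$, and $g\ge\gamma-2\delta$. The constants do not depend on $\delta$ or $t$.

On the right half-plane, $\operatorname{Re}\sqrt{1+z}\ge\max(1,|z/2|^{1/2})$. By (14) and Lemma A.1(2), for $n$ large the subharmonic function $v-V-C'\delta\operatorname{Re}\sqrt{1+z}$ is bounded above on $\Omega$ and nonpositive on $i\mathbb R\cup[x,1]$. By the maximum principle, it is nonpositive on $\Omega$.

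**Step 4: the mean value inequality.** Consider the circle $|z|=s$ with $s<x$. On its right half we use Step 3 and $V(z)=\lambda^*\operatorname{Re}z+O(|z|^3)$. On its left half we use (14). Averaging gives

$$v(0)\le\frac s\pi(\lambda^*-\lambda)+Cs^3+2C'\delta+o(1).$$

Since $\lambda>\lambda^*$, we can fix $s$ such that the first two terms sum to some $-2\eta<0$. For $\delta$ small and $n$ large, $v(0)\le-\eta$. This gives $|h(\pm t)|\le n^{-\eta c_0}M(t^2)$, which proves (13) once $2\delta\le\eta c_0$. ∎

### C.3. Proof of Proposition 3.5

**Step 1: a sandwich.** Suppose that two vectors satisfy $|\hat p_i-p_i|\le\omega(p_i\vee r/n)$ for all $i$. Let $l\ge r$ and $s<1-\omega$. Then $p_i\le sl/n$ implies $\hat p_i\le(s+\omega)l/n$. Conversely, $\hat p_i\le sl/n$ forces $p_i\le l/n$, and hence $p_i\le(s+\omega)l/n$. With $\alpha_j=\alpha+2j\omega$, we get

$$\mathrm{BH}^{(r)}_{\alpha_{j-1}}(p)\subset\mathrm{BH}^{(r)}_{\alpha_j-\omega}(\hat p)\subset\mathrm{BH}^{(r)}_{\alpha_j}(p).\tag{15}$$

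Taking $p_i=p_Q(Y_i)$ and $\hat p_i=p_{\widehat Q}(Y_i)$ proves the inclusion in Theorem 2.3(ii), and with it the power requirement.

**Step 2: coupling with uniform $p$-values.** The null values $p_i$ are independent, and $\sum_{i\in\mathcal H_0}\mathbb P(p_i\le s)=n_0s$. Let $s_0=(\log n)^{10}/n$. Since $p_Q(y)\ge2\overline\Phi((|y|+a)/\sqrt\lambda)$, we have

$$\pi_i:=\mathbb P(p_i\le s_0)\le n^{-\lambda+o(1)}\qquad(i\in\mathcal H_0).$$

We use Le Cam's (1960) Poisson coupling. Independent points that fall in a set with probabilities $\pi_i$ induce on it a point process within total variation $\sum\pi_i^2$ of the Poisson process with the same mean measure. Here $\sum\pi_i^2\le ns_0\max_i\pi_i=o(1)$.

The same holds, with the same mean measure, for $n_0$ independent uniform variables. We can therefore construct such uniform variables, independent of the non-null statistics, whose points in $[0,s_0]$ coincide with those of the null $p$-values with probability $1-o(1)$.

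By Bernstein's inequality on a grid, with probability $1-o(1)$ both counting functions equal $n_0s(1+o(\omega))$ for all $s\ge s_0$. On these events, corresponding order statistics of the two samples have ratio $1+o(\omega)$.

Let $p^\circ$ be the vector $p$ with each null value replaced by the uniform variable of the same rank. By (7), the pair $(\hat p,p^\circ)$ satisfies the assumption of Step 1 with probability $1-o(1)$.

**Step 3: averaging over the level.** Let $R_j=\mathrm{BH}^{(r)}_{\alpha_j}(p^\circ)$. Permuting the null values does not change the FDP, and truncation at $r$ can only lower it. The Benjamini–Hochberg theorem therefore gives $\mathbb E\,\mathrm{FDP}(R_j)\le\alpha_j$ for each fixed $j$.

When (15) holds for $p^\circ$,

$$\mathrm{FDP}(\widehat R_\alpha)\le\mathrm{FDP}(R_{j-1})+\frac{|R_j|-|R_{j-1}|}{|R_j|\vee1}.$$

The last terms sum over $j$ to at most $\sum_{l\le n}1/l$. Hence

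$$\mathbf I(\widehat R_\alpha,k)\le\alpha+2J\omega+\frac{1+\log n}J+o(1)=\alpha+o(1),$$

uniformly in $\alpha<1/2$. ∎

## Appendix D. Proof of Theorem 4.1

### D.1. Lower bound

Fix a small $\xi>0$ and put $a'=a/\cosh\xi$. Define $t\sim\sqrt{2\log n}$ by $\overline\Phi(t)e^{-at}=1/n$, and let $N=\lfloor(1-\xi)a't\rfloor$. Set

$$m(\zeta)=\frac{a'}2\Big(\zeta+\frac1\zeta\Big),\qquad\Xi(\zeta)=\zeta^Ne^{-t(a'\zeta+a)},\qquad\zeta_0=e^{-\xi}.$$

Then $m(\zeta_0)=a$. Let $W$ follow the Poisson kernel of the unit circle at $\zeta_0$, and define

$$\mu=\Xi(\zeta_0)\delta_a-\mathbb E\big[\operatorname{Re}\Xi(W)\,\delta_{m(W)}\big].$$

For $0\le l\le N$ the function $\Xi m^l$ is entire. By Poisson's formula, the moments of $\mu$ of orders $0,\dots,N$ vanish. Also $|\Xi(W)|=e^{-t(m(W)+a)}$ and $m(W)\ge-a'$, so $\|\mu\|\to0$.

Let $G$ and $G'$ be $\mu_-$ and $\mu_+$, each completed to a probability measure by an atom at $-a$. Then $G'-G=\mu$, and

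$$\int e^{tm}dG\le2e^{-at},\qquad\int e^{tm}dG'\ge e^{-at}e^{ta'\sinh\xi-N\xi}\ge e^{-at}e^{\xi^2a't}.$$

Uniformly in $|m|\le a$ we have $\overline\Phi(t-m)\asymp\overline\Phi(t)e^{tm}$. So, for $A=[t,\infty)$, the location mixtures $Q,Q'$ satisfy $nQ(A)=O(1)$ and $nQ'(A)\to\infty$.

Next use the Hermite expansion $\phi(y-m)=\phi(y)\sum_lm^l\mathrm{He}_l(y)/l!$ and the bound $\int|\mathrm{He}_l|\phi\le\sqrt{l!}$. They give

$$\int|q-q'|\le2\sum_{l>N}\frac{a^l}{\sqrt{l!}}=\exp\Big\{-\Big(\frac{(1-\xi)a'}{\sqrt8}+o(1)\Big)\Lambda_n\Big\}.$$

This is $o(k/n)$ when $\xi$ is small enough. Proposition 3.1 applies with $\mathcal C=\emptyset$. ∎

### D.2. Upper bound

Write $Q'=\widehat Q$ and $h=F_Q-F_{Q'}$. On the event of Lemma 3.3, $\|h\|_\infty\le\varepsilon$, where $\log(1/\varepsilon)\sim\theta\Lambda_n$. Consider the entire function

$$f(z)=\frac{(q-q')(z)}{\phi(z)}=\int e^{zm-m^2/2}\,d(G-G')(m),$$

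and put $s_n=(\log n)^{1/4}$.

**Step 1: $f$ is small on a disc.** Gaussian tails give $\|h\|_1\le C\varepsilon\sqrt{\log(1/\varepsilon)}$. So the Fourier transform of $q-q'$ at frequency $\nu$ is bounded both by $C|\nu|\varepsilon\sqrt{\log(1/\varepsilon)}$ and by $2e^{-\nu^2/2}$. Split the inversion integral at $|\nu|=2\sqrt{\log(1/\varepsilon)}$. Since $s_n^2=o(\log(1/\varepsilon))$, we obtain

$$|f(z)|\le\varepsilon^{1-o(1)}\qquad\text{for }|z|\le2s_n.$$

**Step 2: extrapolation.** Choose $\eta>0$ with $(1+\eta)^2a/\sqrt8<\theta$. Put $t_n=(1+\eta)\sqrt{2\log n}$ and $N=(1+\eta)at_n$. For real $|t|\le t_n$, let $M_t=(q+q')(t)/\phi(t)$, so that $M_t\ge e^{-at_n-a^2/2}=\varepsilon^{o(1)}$.

We claim that $|f(t)|\le e^{-c_1\sqrt{\log n}}M_t$ for some $c_1>0$. For $|t|\le2s_n$ this follows from Step 1. By symmetry, we may then assume $t>2s_n$. The function

$$v(z)=\log(|f(z)|/M_t)+a(\operatorname{Re}z-t)$$

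is subharmonic and at most $2a(\operatorname{Re}z-t)_+$. On the circle $|z|=s_n$,

$$v(z)\le-(\theta-o(1))\Lambda_n,\qquad N\log\Big|\frac z{2t-z}\Big|\ge-N\log\frac{3t_n}{s_n}=-\Big(\frac{(1+\eta)^2a}{\sqrt8}+o(1)\Big)\Lambda_n .$$

By the maximum principle, $v(z)\le N\log|z/(2t-z)|$ on $\{\operatorname{Re}z\le t,\ |z|\ge s_n\}$. Averaging over the circle $|z-t|=st$, with $s\le1/2$, gives

$$v(t)\le\frac{2s}\pi(at-N)+CNs^3 .$$

For a small fixed $s$, this proves the claim.

**Step 3: conclusion.** We have $|q-q'|\le e^{-c_1\sqrt{\log n}}(q+q')$ on $[-t_n,t_n]$. Both densities have mass at most $n^{-1-\eta}$ outside this interval. Integrating over the smaller tail gives (7) with $r=1$, and Proposition 3.5 applies. ∎

## Appendix E. Proof of Theorem 5.1

**(i)** We use only the first factor. Take $G,G'$ from Theorem 3.2. Draw the loadings independently as $\pm\sqrt{1-\sigma^2}$, with a fair sign and with $\sigma\sim G$ in the first model and $\sigma\sim G'$ in the second. Draw the labels as in Section B.1. Neither draw depends on $U$.

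Given $U=u$, and averaging over the loadings, the nulls are independent with the densities $q$ or $q'$ of Theorem 3.2. If $|u|\le(\log n)^{1/4}$, generate the non-nulls from the corresponding laws $H$ or $H'$ of Section B.1. The other values of $u$ have probability $o(1)$, and there we generate the non-nulls arbitrarily.

The estimates of Section B.1 hold uniformly in $|u|\le(\log n)^{1/4}$. Integrating over $u$ gives $\mathbb P(R\neq\emptyset)\le2\,\mathbf I(R,k)+o(1)$, even if $R$ depends on $U$.

In the first model, the oracle now uses the pooled null of the realized loadings. Given $U$ and the labels, its mass on $A$ has expectation $Q(A)$. By Markov's inequality and (5), that mass is $o(Q'(A))$ in probability. So the oracle still makes at least $r$ true discoveries with probability $1-o(1)$. Averaging over labels and loadings yields a deterministic choice of both for which (4) holds.

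**(ii)** We have $a=o(\sqrt{\log n})$ and $\mathbb P(\|U\|>a)\le d/a^2\to0$. Condition on $U$ and on the non-null statistics. On $\{\|U\|\le a\}$, the conditional law belongs to the model of Section 2.1, with point masses as alternatives. Theorem 2.3(ii) holds uniformly over that model, which gives both claims. ∎
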